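# Inference in Causal Factor Models: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the limit theorem of Bai and Wang (2026) for systematic treatment effects in panels with latent factors. In a suitable basis, the factor-estimation error is a weighted average over the control units, and a crude bound on the weights suffices for the treated regressions. One expansion and one variance argument then cover all cases of the theorem. No result from the asymptotic theory of factor models is taken as an input. The proof removes the restriction $\sqrt{n_1}/T\to0$ and extends to treatment-dependent factors. Regularity conditions that the original proof uses without listing are stated explicitly.

## 1. Introduction

Factor models are a common way to evaluate a policy when treated and control units follow different trends (Gobillon and Magnac, 2016; Xu, 2017). Bai and Wang (2026), henceforth BW, let the policy change the loadings and slopes of the treated units. They estimate the factors from the controls and compare treated regressions fitted before and after the intervention. Their main theorem, Proposition 5.1 (called Proposition 1 in their appendix), says that the studentized estimate for a given unit and date is asymptotically standard normal.

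This paper simplifies the proof in three ways. First, the treated regressions are analyzed using only the first-order convergence rate of the loading space and the Cauchy–Schwarz inequality. A finer calculation is needed only at the date of interest. Second, the estimation error is written as one linear form in a score of fixed dimension, and the variance estimator as the matching quadratic form. The cases of the theorem then differ only in the length of a coefficient vector. Third, the rate of the control slope comes from a four-term identity, so the theory of interactive fixed effects need not be imported.

The tools are least-squares algebra, Weyl's eigenvalue inequality, and elementary moment bounds. The estimators are those of BW, and all their growth regimes are covered. Their five numbered assumptions do not by themselves imply the theorem (Remark 2), and their proof draws on further conditions. Remark 1 identifies these.

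Section 2 describes the model and related work. Section 3 states the results, and Section 4 concludes. The assumptions and complete proofs are in the Appendix.

## 2. The Model and the Estimator

Units $j\in I=\{1,\dots,n_0\}$ are treated after date $T_0$. The other $N=n_1=n-n_0$ units are controls. The blocks $\mathcal T_0=\{1,\dots,T_0\}$ and $\mathcal T_1=\{T_0+1,\dots,T\}$ have lengths $T_0$ and $T_1$. Observed outcomes satisfy

$$Y_{js}=\lambda_j(d)'f_s+X_{js}'\beta(d)+\varepsilon_{js},\qquad d=1\{j\le n_0,\ s>T_0\},$$

with a known number $r$ of factors and $p\ge0$ covariates. Fix a treated unit $i$ and a date $t\in\mathcal T_1$. The systematic effect is

$$\tau_{it}^*=m_1-m_0,\qquad m_d=\lambda_i(d)'f_t+X_{it}'\beta(d).$$

Estimation has two stages. First, $(\hat\beta_c,\hat F,\hat\Lambda)$ minimizes the sum of squared residuals in the control panel. Second, for each $d$, the outcomes on $I\times\mathcal T_d$ are regressed on $\hat f_s$, with unit-specific coefficients, and on $X_{js}$, with a common coefficient. Then $\hat m_d=\hat\lambda_i(d)'\hat f_t+X_{it}'\hat\beta(d)$ and $\hat\tau_{it}^*=\hat m_1-\hat m_0$.

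### 2.1 Relationship with the Original Proof

BW start from five blockwise bounds on the factor error, a pointwise factor expansion, and a rate for $\hat\beta_c$. For these they rely on Bai (2003, 2009) and Bai and Ng (2006). They next expand the estimated projection matrix, the pooled slope, and the loadings. Normality and variance consistency are then proved case by case, according to whether $n_0$ diverges, $f_t$ vanishes, or the loadings change.

Our leading term is the same random variable as theirs. Lemmas 1 and 2 below replace all the imported results, Lemma 3 replaces the three expansions, and the cases enter only through an arithmetic check.

### 2.2 Relationship with Other Proofs for Factor Models

The closest earlier simplification is Bai and Ng (2020, 2023), who analyze principal components through matrix norms and alternative rotations. The identity (A.6) below is theirs, for the rotation they call $H_{NT,4}$, with a slope term added. The bound (A.3) also appears there, and the first-order rate goes back to Bai and Ng (2002). These simplified proofs allow cross-sectional dependence, which BW and we exclude. They concern panels without covariates and assume a bound on the term that we estimate at the end of Lemma 2. Inserting them into BW's argument would leave the control slope, the treated expansions, and the case analysis in place.

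In Lemma 1, the consistency step follows Bai (2009) and Moon and Weidner (2015), and the subspace step is the argument of Davis and Kahan (1970). The slope rate is familiar from the first two papers, which derive much fuller expansions than we need. Viewing estimated factors as cross-sectional averages is the idea of Pesaran (2006) and Fan and Liao (2022). Conditioning on the sample that produced a nuisance estimate is the usual sample-splitting device, as in Chernozhukov et al. (2018).

## 3. Estimation and Inference

### 3.1 Factors Unaffected by Treatment

Let $\hat V_{it}$ be BW's variance estimator, written out in Section A.2. Put $T_*=\min(T_0,T_1)$ and $\alpha=\lambda_i(1)-\lambda_i(0)$, and define

$$\delta=\Big(\frac1N+\frac1T\Big)^{1/2},\qquad \rho=\delta\big(\delta+T_*^{-1/2}\big),\qquad \sigma=\frac{\|f_t\|+n_0^{-1/2}\|X_{it}\|}{\sqrt{T_*}}+\frac{\|\alpha\|}{\sqrt N}.$$

Here $\sigma$ is the order of the standard error and $\rho$ is the order of the remainder.

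**Proposition 1.** *Let Assumptions A.1–A.4 hold and let $T_0,T_1,N\to\infty$. If $\rho=o_p(\sigma)$, then $\hat\tau_{it}^*-\tau_{it}^*=o_p(1)$ and*

$$\hat V_{it}^{-1/2}(\hat\tau_{it}^*-\tau_{it}^*)\Rightarrow N(0,1).$$

*In particular, this holds if $\sqrt T/N\to0$ and one of the following applies:*

*(a) $n_0$ is fixed and $(f_t,X_{it})\ne0$;*

*(b) $n_0\to\infty$ and $f_t\ne0$;*

*(c) $n_0\to\infty$, $f_t=0$, $X_{it}\ne0$, and $\sqrt{n_0T_d}/T$, $n_0/N$ and $\sqrt{n_0T_d}/N$ tend to zero for $d=0,1$.*

For a vector $v$ that varies with the sample size, $v\ne0$ means $1/\|v\|=O_p(1)$. Cases (a)–(c) are those of BW. The requirement that $X_{it}\ne0$ when $f_t=0$ is the covariate nondegeneracy condition in their proof. Their restriction $\sqrt N/T\to0$ is not needed, and $T_0$ and $T_1$ need not be proportional.

### 3.2 Factors Affected by Treatment, Large $n_0$

BW's second result has no covariates and lets treated outcomes after $T_0$ load on different factors $f_s(1)$. Write $f_s(0)=f_s$ and $m_d=\lambda_i(d)'f_t(d)$. The estimator $\hat m_0$ is unchanged, and $\hat m_1$ is the principal-components fit from the panel $I\times\mathcal T_1$.

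**Proposition 2.** *Let Assumption B.1 hold, let $n_0/n$ and $T_0/T$ have limits in $(0,1)$, and let $\sqrt n/T\to0$ and $\sqrt T/n\to0$. Then the conclusions of Proposition 1 hold, with $\hat V_{it}$ as in Appendix B.*

## 4. Conclusion

Inference on the systematic effect requires little of the first stage: the loading space at rate $\delta$, the slope at rate $\delta^2$, and a linear approximation to the factor at one date. With these facts, a single comparison of $\rho$ with $\sigma$ settles every case. It also covers values of $f_t$ that shrink with the sample size.

## Appendix A. Proof of Proposition 1

### A.1 Notation

We use the Frobenius norm $\|\cdot\|$, its inner product $\langle\cdot,\cdot\rangle$, and the spectral norm $\|\cdot\|_{op}$. The projection on the columns of $A$ is $P_A$, and $M_A$ is the complementary projection. We write $A\lesssim a$ for $\|A\|\le O_p(1)\,a$. Identities involving inverses hold with probability tending to one.

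The *design* $\mathcal D$ is the $\sigma$-field generated by all factors, loadings and covariates, and $\mathbb E_*$ is expectation given $\mathcal D$. The matrix $F$ has rows $f_s'$, the matrix $\Lambda$ has the control loadings as rows, and $Q_\lambda=\Lambda'\Lambda/N$. The $T\times N$ matrix $E$ of control errors has columns $\varepsilon_k$ and rows $e_s'$. The $T\times N$ matrix $X(u)$ has entries $X_{ks}'u$.

On a nonrandom rectangle $J\times B$ of units and dates, $\mathrm{av}_J(z)$ is the average of an array $z_{js}$, and

$$|z|=\{\mathrm{av}_J\|z\|^4\}^{1/4}.$$

The rectangle will be clear from the context, and $\mathrm{av}_j$ means $J=\{j\}$. If $u$ depends only on the unit and $v$ only on the date, then $|uv|\le|u||v|$.

For block $d$, take $B=\mathcal T_d$ and set

$$Q_d=\mathrm{av}(ff'),\qquad \Pi_j=Q_d^{-1}\mathrm{av}_j(fX'),\qquad x_{js}=X_{js}-\Pi_j'f_s,\qquad S_d=\mathrm{av}_I(xx').$$

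Both $\Pi_j$ and $x_{js}$ depend on $d$. The formula also defines $x_{it}$ when $t\notin\mathcal T_d$. A hat means that factors, loadings and errors are replaced by estimates and residuals.

### A.2 Standard errors

For $(j,s)\in I\times\mathcal T_d$ and for controls $k$, define

$$\xi_{js}=\frac1{\sqrt{T_d}}\begin{pmatrix}1\{j=i\}f_s\\ n_0^{-1/2}x_{js}\end{pmatrix}\varepsilon_{js},\qquad \ell_d=\frac1{\sqrt{T_d}}\begin{pmatrix}Q_d^{-1}f_t\\ n_0^{-1/2}S_d^{-1}x_{it}\end{pmatrix},$$

$$\xi_k=N^{-1/2}\lambda_k(0)\varepsilon_{kt},\qquad \ell_c=N^{-1/2}Q_\lambda^{-1}\alpha.$$

Index the two treated blocks and the controls by $g\in\{0,1,c\}$. Summing within group $g$, let

$$U_g=\sum\xi,\qquad \tilde\Xi_g=\sum\xi\xi',\qquad \hat\Xi_g=\sum\hat\xi\hat\xi',\qquad\text{and set}\qquad \hat V_{it}=\sum_g\hat\ell_g'\hat\Xi_g\hat\ell_g.$$

This is BW's estimator. Indeed, partitioned regression gives

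$$\begin{gathered}\hat\beta(d)=\hat S_d^{-1}\mathrm{av}_I(\hat xY),\qquad \hat\lambda_i(d)=\hat Q_d^{-1}\mathrm{av}_i(\hat fY)-\hat\Pi_i\hat\beta(d),\\ \hat m_d=\hat f_t'\hat Q_d^{-1}\mathrm{av}_i(\hat fY)+\hat x_{it}'\hat S_d^{-1}\mathrm{av}_I(\hat xY).\end{gathered}\tag{A.1}$$

Thus $\hat\ell_d'\hat\xi_{js}$ is the weight of $Y_{js}$ in $\hat m_d$ times its residual, and $\hat\ell_d'\hat\Xi_d\hat\ell_d$ is White's (1980) sandwich variance. The term $g=c$ is BW's factor variance.

### A.3 Assumptions

Let $K$ be a finite constant.

**Assumption A.1 (Design).** The fourth moments of $\|f_s\|$, $\|\lambda_j(d)\|$ and $\|X_{js}\|$ are at most $K$. The matrices $F'F/T$, $Q_\lambda$, $Q_d$ and $S_d$ have positive definite probability limits. For some $\kappa>0$, with probability tending to one, $\|M_GX(u)M_\Lambda\|^2\ge\kappa NT\|u\|^2$ for all $u\in\mathbb R^p$ and all $T\times r$ matrices $G$ of rank $r$.

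**Assumption A.2 (Errors).** Given $\mathcal D$, the vectors $\varepsilon_j=(\varepsilon_{js})_{s\le T}$ are independent and centered, with $\mathbb E_*\varepsilon_{js}^8\le K$ and covariance matrices satisfying $\|\Omega_j\|_{op}\le K$. At the date of interest, $\sum_s\gamma_{ts}f_s=O_p(1)$, where $\gamma=N^{-1}\sum_{k>n_0}\Omega_k$.

**Assumption A.3 (Scores).** Given $\mathcal D$, $(U_0,U_1)\Rightarrow N(0,\mathrm{diag}(\Xi_0,\Xi_1))$ and $U_c\Rightarrow N(0,\Xi_c)$, for fixed positive definite $\Xi_g$. This means that the bounded-Lipschitz distance from the conditional law to the limit is $o_p(1)$.

**Assumption A.4 (Covariance formula).** White's formula is valid when factors and errors are observed: $\tilde\Xi_d\to_p\Xi_d$ for $d=0,1$. Alternatively, as BW stipulate under serial dependence, $\hat\Xi_0$ and $\hat\Xi_1$ are replaced by consistent long-run covariance estimators.

**Remark 1.** The following parts of this list are absent from BW's numbered assumptions but enter through their proof.

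- The moments of covariates and loadings, the condition involving $\kappa$, the bound on $\Omega_j$, and exogeneity of the design come from Assumptions A–D of Bai (2009), on which their first stage rests. Gong and Kim (2026, Section 2.2) restate these for independent units. We impose the moment and error conditions on treated and control units alike. BW's Lemma 1 likewise takes treated errors to be independent of the controls, with summable autocovariances.
- The condition on $\gamma$ follows from $\sum_s|\gamma_{ts}|\le K$ with $\gamma$ nonrandom. This is part of Assumption E of Bai (2003), which underlies their pointwise expansion.
- BW treat the coefficients $\ell_g$ as constants when computing variances and applying the score limit theorems. We therefore read those limit theorems given the design.
- Assumption A.4 is used in the proof of their variance lemma. Lemma 4 verifies it for serially independent errors.

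**Remark 2.** Assumption A.4 cannot be omitted, even for uncorrelated errors. Take $n_0=r=1$, $p=0$ and $T_0=T_1=N$. Let all factors and loadings equal one, and let the control errors be i.i.d. $N(0,1)$. In block $d$, put $\varepsilon_{1s}=\bar\eta_d+v(\eta_s-\bar\eta_d)$. Here the $\eta_s$ are i.i.d. $N(0,1)$ with block means $\bar\eta_d$, and $v>0$ is independent of them, with $v^2$ equally likely to be $1/2$ or $3/2$.

The errors have identity covariance and the scores are exactly independent standard normals, so BW's numbered assumptions hold. However, $\tilde\Xi_d\to_pv^2$. By (A.8) and Lemma 4, which do not use Assumption A.4, the studentized estimator converges to $Z/v$ with $Z$ standard normal and independent of $v$. This limit has variance $4/3$.

### A.4 Proof of Proposition 1

We begin with four moment bounds. Given $\mathcal D$, the covariance matrix of all the errors has spectral norm at most $K$. Hence, for $\mathcal D$-measurable $A$ of conformable size,

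$$\langle A,E\rangle\lesssim\|A\|,\qquad A'E\lesssim\sqrt N\|A\|,\qquad EA\lesssim\sqrt T\|A\|.\tag{A.2}$$

For $k\ne l$ we have $\mathbb E_*(\varepsilon_k'\varepsilon_l)^2=\mathrm{tr}\,\Omega_k\Omega_l\le K^2T$, and $\mathbb E_*\|\varepsilon_k\|^4=O(T^2)$. Therefore

$$\|EE'\|=\|E'E\|\lesssim NT\delta.\tag{A.3}$$

For a set $B$ of $L$ dates, let $q_j=\mathrm{av}_j(f\varepsilon)$ and $\phi=\mathrm{av}\|f\|^2\lesssim1$. Then $\mathbb E_*\|q_j\|^2\le K\phi/L$. Also $\|q_j\|^2\le\phi\,\mathrm{av}_j(\varepsilon^2)$, so $\mathbb E_*\|q_j\|^6=O(\phi^3)$. By Cauchy–Schwarz,

$$\max_j\mathbb E_*\|q_j\|^4\lesssim L^{-1/2}.\tag{A.4}$$

For conditionally independent centered vectors $\zeta_k$, expanding the fourth power gives

$$\mathbb E_*\Big\|\sum\zeta_k\Big\|^4\le3\Big(\sum\mathbb E_*\|\zeta_k\|^2\Big)^2+\sum\mathbb E_*\|\zeta_k\|^4.\tag{A.5}$$

We also use throughout that $|f|,|\lambda|,|X|,|\varepsilon|\lesssim1$ on any rectangle, by Markov's inequality.

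Put $b=\beta(0)-\hat\beta_c$, $C=F\Lambda'$ and $W=C+E+X(b)$. The fit $\hat F\hat\Lambda'$ is a best rank-$r$ approximation to $W$. So $P_{\hat F}$ and $P_{\hat\Lambda}$ project on the $r$ leading left and right singular vectors of $W$, and the residual matrix is $M_{\hat F}W=M_{\hat F}WM_{\hat\Lambda}$.

**Lemma 1 (Control panel).** *Let $D_1=M_{\hat F}-M_F$, $D_2=M_{\hat\Lambda}-M_\Lambda$ and $\theta=\|D_1\|+\|D_2\|$. Then $\theta\lesssim\delta$ and $b\lesssim\delta^2$.*

*Proof.* In this proof only, divide $C$, $E$, $X(\cdot)$ and $W$ by $\sqrt{NT}$. Then $C,E\lesssim1$ and $X(b)\lesssim\|b\|$. By (A.3), $\|E\|_{op}^2\le\|EE'\|\lesssim\delta$. By (A.2), every $\mathcal D$-measurable $T\times N$ matrix $A\lesssim1$ satisfies $A'E\lesssim\delta$, $EA'\lesssim\delta$ and $\langle A,E\rangle\lesssim\delta^2$.

*Consistency.* Let $\tilde E=M_{\hat F}EM_\Lambda$. The difference $E-\tilde E$ has rank at most $2r$ and spectral norm $o_p(1)$, so $\|E-\tilde E\|=o_p(1)$. The estimator fits at least as well as the true parameters, which gives

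$$\|E\|^2\ge\|M_{\hat F}WM_\Lambda\|^2\ge\kappa\|b\|^2+2\langle X(b),\tilde E\rangle+\|\tilde E\|^2.$$

Thus $\kappa\|b\|^2\le o_p(1)(1+\|b\|)$, and $b=o_p(1)$.

*Subspaces.* Multiplying out gives $WW'-CC'\lesssim\delta+\|b\|$. Write $WW'G=GR$, where $G$ holds the $r$ leading orthonormal eigenvectors and $R$ is diagonal. The $r$th eigenvalue of $CC'$ has a positive limit, so $R^{-1}\lesssim1$ by Weyl's inequality. Since $M_FC=0$,

$$\|D_1\|=\sqrt2\,\|M_FG\|=\sqrt2\,\|M_F(WW'-CC')GR^{-1}\|\lesssim\delta+\|b\|.$$

The same argument for $W'W$ bounds $D_2$. Hence $\theta\lesssim\delta+\|b\|$.

*Slope.* Let $A=X(u)$ for a coordinate vector $u$, and let $\hat A=M_{\hat F}AM_{\hat\Lambda}$. The normal equation for that coordinate is $\langle\hat A,X(b)\rangle=-\langle\hat A,C\rangle-\langle\hat A,E\rangle$. Here $\langle\hat A,C\rangle=\langle A,D_1CD_2\rangle\lesssim\theta^2$, and

$$\langle\hat A,E\rangle=\langle M_FAM_\Lambda,E\rangle+\langle D_1,EM_\Lambda A'\rangle+\langle D_2,A'M_FE\rangle+\langle D_1AD_2,E\rangle\lesssim\delta^2+\delta\theta+\theta^2.$$

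Summing the normal equations with the coordinates of $b$ as weights yields

$$\|M_{\hat F}X(b)M_{\hat\Lambda}\|^2\lesssim\|b\|(\delta^2+\theta^2).$$

The left side is at least $(\kappa-o_p(1))\|b\|^2$, because $\theta=o_p(1)$. Therefore $\|b\|\lesssim\delta^2+\|b\|^2$. As $b=o_p(1)$, we get $b\lesssim\delta^2$, and then $\theta\lesssim\delta$. ∎

Neither $\hat\tau_{it}^*$ nor $\hat V_{it}$ changes when $(\hat F,\hat\Lambda)$ is replaced by $(\hat FH,\hat\Lambda H'^{-1})$. Since $\theta=o_p(1)$, the columns of $P_{\hat\Lambda}\Lambda$ form a basis of the estimated loading space. From now on we take $\hat\Lambda=P_{\hat\Lambda}\Lambda$.

Define the weights $w=\Lambda(\Lambda'\Lambda)^{-1}$ and $\hat w=\hat\Lambda(\hat\Lambda'\hat\Lambda)^{-1}$. In this basis $\Lambda'\hat w$ is the identity matrix, so the normal equation $\hat F=W\hat w$ becomes

$$\Delta:=\hat F-F=Ew+E(\hat w-w)+X(b)\hat w.\tag{A.6}$$

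Lemma 1 gives $\hat\Lambda-\Lambda=-D_2\Lambda\lesssim\delta\sqrt N$. Consequently,

$$\hat Q_\lambda-Q_\lambda\lesssim\delta,\qquad w,\hat w\lesssim N^{-1/2},\qquad \hat w-w\lesssim\delta N^{-1/2}.\tag{A.7}$$

**Lemma 2 (Factor error).** *Let $\Delta_s=\hat f_s-f_s$, and let $B$ be a nonrandom set of $L\ge1$ dates.*

*(i) On $B$, $|\Delta|\lesssim\delta$.*

*(ii) If $a\in\mathbb R^T$ is $\mathcal D$-measurable and supported on $B$, then $a'\Delta\lesssim\|a\|(\delta+\delta^2\sqrt L)$.*

*(iii) $\Delta_t=w'e_t+o_p(N^{-1/2})+O_p(\delta^2)$.*

*Proof.* (i) By (A.6) and (A.7), with one $O_p(1)$ factor for all $s$,

$$\Delta_s\lesssim\delta\cdot N^{-1/2}\Big\{\|\Lambda'e_s\|+\|e_s\|+\Big(\sum_{k>n_0}\|X_{ks}\|^2\Big)^{1/2}\Big\}.$$

The multiplier of $\delta$ has bounded fourth moment, using (A.5) for $\Lambda'e_s$. Apply Markov's inequality.

(ii) Multiply (A.6) by $a'$. By (A.2) and (A.7), the three terms have orders $\|a\|N^{-1/2}$, $\sqrt N\|a\|\cdot\delta N^{-1/2}$ and $\|a\|\sqrt{NL}\,\delta^2\cdot N^{-1/2}$.

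(iii) Row $t$ of $X(b)\hat w$ is $O_p(\delta^2)$, so it remains to bound $(\hat w-w)'e_t$. We have $\hat w-w=M_\Lambda\hat w$. The other normal equation, $\hat\Lambda=W'\hat F(\hat F'\hat F)^{-1}$, shows that $\hat w=W'\hat FH/(NT)$ with $H=(\hat F'\hat F/T)^{-1}\hat Q_\lambda^{-1}\lesssim1$. Using $CM_\Lambda=0$ and $P_\Lambda=w\Lambda'$,

$$(\hat w-w)'e_t=\frac{H'}{NT}\Big\{F'Ee_t+\Delta'Ee_t-\hat F'(Ew)(\Lambda'e_t)+\hat F'X(b)M_\Lambda e_t\Big\}.$$

The last two terms in braces have orders $\sqrt T\sqrt{T/N}\sqrt N=T$ and $NT\delta^2$. The vector $Ee_t=\sum_k\varepsilon_k\varepsilon_{kt}$ has conditionally independent summands, with means of norm at most $K$ and second moments $O(T)$. So $Ee_t\lesssim N+\sqrt{NT}\lesssim N\sqrt T\delta$, while $\Delta\lesssim\sqrt T\delta$ by (i). The last three terms are therefore all $O_p(NT\delta^2)$.

Finally, $F'Ee_t/(NT)=N^{-1}\sum_kq_k\varepsilon_{kt}$, with $q_k$ formed from all $T$ dates. Its conditional mean is $T^{-1}\sum_s\gamma_{ts}f_s\lesssim\delta^2$. Its conditional variance is at most $N^{-2}\sum_k(\mathbb E_*\|q_k\|^4\,\mathbb E_*\varepsilon_{kt}^4)^{1/2}$, which is $o_p(N^{-1})$ by (A.4). ∎

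**Lemma 3 (Treated regression).** *For $d=0,1$,*

$$\hat m_d-m_d=\lambda_i(d)'\Delta_t+\ell_d'U_d+O_p(\rho),\qquad \hat\ell_d-\ell_d\lesssim\rho.$$

*Moreover, $\hat\beta(d)-\beta(d)$ and $\hat\lambda_i(d)-\lambda_i(d)$ are $O_p(\delta+T_*^{-1/2})$. On $I\times\mathcal T_d$, $|x|\lesssim1$ and $|\hat x-x|\lesssim\delta$.*

*Proof.* Drop the argument $d$ from loadings and slopes. Lemma 2(i) gives $\hat Q_d-Q_d\lesssim\delta$. By Cauchy–Schwarz, $\Pi_j\lesssim\chi_j$ and $\hat\Pi_j-\Pi_j\lesssim\delta\chi_j$ uniformly in $j$, where $\chi_j^2=\mathrm{av}_j\|X\|^2$ and $|\chi|\lesssim1$. Since

$$\hat x_{js}-x_{js}=-(\hat\Pi_j-\Pi_j)'\hat f_s-\Pi_j'\Delta_s,$$

we obtain $|x|\lesssim1$, $|\hat x-x|\lesssim\delta$, $\hat x_{it}-x_{it}\lesssim\delta$ and $\hat S_d-S_d\lesssim\delta$. Thus the coefficients $\hat Q_d^{-1}\hat f_t$ and $\hat S_d^{-1}\hat x_{it}$ are within $O_p(\delta)$ of their true values, which are $O_p(1)$. In particular, $\hat\ell_d-\ell_d\lesssim\rho$.

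The regression on $\hat f_s$ has error $u_{js}=\varepsilon_{js}-\lambda_j'\Delta_s$. Replacing $Y$ by $u$ in (A.1) therefore gives $\hat\beta-\beta$, $\hat\lambda_i-\lambda_i$, and the exact identity

$$\hat m_d-m_d=\lambda_i'\Delta_t+\hat f_t'\hat Q_d^{-1}\mathrm{av}_i(\hat fu)+\hat x_{it}'\hat S_d^{-1}\mathrm{av}_I(\hat xu).$$

We treat the two averages together. Let $(z,J)$ be $(f,\{i\})$ or $(x,I)$. Then

$$\mathrm{av}_J(\hat zu)-\mathrm{av}_J(z\varepsilon)=\mathrm{av}_J\{(\hat z-z)\varepsilon\}-\mathrm{av}_J(z\lambda'\Delta)-\mathrm{av}_J\{(\hat z-z)\lambda'\Delta\}.$$

- For the first term, condition on $\mathcal D$ and $E$. This fixes $\hat z$ and leaves the conditional law of the treated errors unchanged. The second moment is then at most $K|\hat z-z|^2/T_d$, so the term is $O_p(\delta T_d^{-1/2})$.
- The second term is $\sum_{s\in\mathcal T_d}A_s\Delta_s$, where $T_dA_s$ is the mean of $z_{js}\lambda_j'$ over $j\in J$. These weights are $\mathcal D$-measurable, and $\sum_s\|A_s\|^2\le|z|^2|\lambda|^2/T_d$. Lemma 2(ii), applied entrywise, gives $O_p(\delta T_d^{-1/2}+\delta^2)$.
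- The third term has norm at most $|\hat z-z||\lambda||\Delta|\lesssim\delta^2$.

Hence $\mathrm{av}_J(\hat zu)=\mathrm{av}_J(z\varepsilon)+O_p(\rho)$, where $\mathrm{av}_J(z\varepsilon)\lesssim T_d^{-1/2}$ by its conditional variance. This proves the rates for $\hat\beta$ and $\hat\lambda_i$. Replacing the two coefficients in the identity by their true values costs a further $O_p(\delta T_d^{-1/2})$ and leaves $\ell_d'U_d$. ∎

**Proof of Proposition 1.** Stack $\ell=(-\ell_0,\ell_1,\ell_c)$ and $U=(U_0,U_1,U_c)$. Put $\Xi=\mathrm{diag}(\Xi_0,\Xi_1,\Xi_c)$ and $V=\ell'\Xi\ell$. Since $x_{it}-X_{it}\lesssim\|f_t\|$, Assumption A.1 gives $\sigma\lesssim\|\ell\|\lesssim\sigma$. Thus $\rho=o_p(\|\ell\|)$.

Subtract the two expansions in Lemma 3 and apply Lemma 2(iii), noting that $\alpha'w'e_t=\ell_c'U_c$. The remainder is $O_p(\rho)+o_p(\|\alpha\|N^{-1/2})$. Also, Lemma 3 and (A.7) give $\hat\ell_c-\ell_c\lesssim N^{-1/2}(\delta+T_*^{-1/2})\le\rho$. Therefore

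$$\hat\tau_{it}^*-\tau_{it}^*=\ell'U+o_p(\|\ell\|),\qquad \hat\ell=\ell+o_p(\|\ell\|).\tag{A.8}$$

Consistency follows because $U\lesssim1$ and $\ell=o_p(1)$.

Given $\mathcal D$, the score $U_c$ is independent of $(U_0,U_1)$, so the conditional law of $U$ approaches $N(0,\Xi)$. The vector $h=\ell/\sqrt V$ is bounded and $\mathcal D$-measurable, with $h'\Xi h=1$. Hence $\mathbb E_*\varphi(h'U)\to_p\mathbb E\varphi(Z)$ for every bounded Lipschitz $\varphi$, where $Z\sim N(0,1)$. Taking expectations shows that $\ell'U/\sqrt V\Rightarrow N(0,1)$.

By Lemma 4 below and Assumption A.4, $\hat\Xi_g\to_p\Xi_g$ for each $g$. With (A.8), this gives $\hat V_{it}/V\to_p1$. Slutsky's theorem proves the limit.

It remains to check $\rho=o_p(\sigma)$ in the listed cases. In (a) and (b),

$$\rho/\sigma\lesssim\rho\sqrt{T_*}=\sqrt{T_*}\Big(\frac1N+\frac1T\Big)+\delta\to0.$$

In (c), $n_0/T=\sum_dn_0T_d/T^2\to0$, and so

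$$\rho/\sigma\lesssim\rho\sqrt{n_0T_*}=\sqrt{n_0T_*}\Big(\frac1N+\frac1T\Big)+\Big(\frac{n_0}N+\frac{n_0}T\Big)^{1/2}\to0.\qquad∎$$

**Lemma 4 (Score covariances).** *Under Assumptions A.1–A.3, $\hat\Xi_g-\tilde\Xi_g=o_p(1)$ for each $g$, and $\tilde\Xi_c\to_p\Xi_c$. If the treated errors are serially independent given $\mathcal D$, then also $\tilde\Xi_d\to_p\Xi_d$.*

*Proof.* Consider the regression for group $g$, with dates $\mathcal T_0$, $\mathcal T_1$, or all $T$ dates. Its slope error $b_g=\beta-\hat\beta$ is $o_p(1)$ by Lemmas 1 and 3. Its loadings and residuals satisfy

$$\hat\lambda_j-\lambda_j=\{\mathrm{av}(\hat f\hat f')\}^{-1}\big\{q_j+\mathrm{av}_j(\Delta\varepsilon+\hat fX'b_g-\hat f\Delta'\lambda)\big\},$$

$$\hat\varepsilon_{js}-\varepsilon_{js}=X_{js}'b_g-\lambda_j'\Delta_s-(\hat\lambda_j-\lambda_j)'\hat f_s.$$

By Cauchy–Schwarz and Lemma 2(i), uniformly in $j$,

$$\hat\lambda_j-\lambda_j\lesssim\|q_j\|+(\delta+\|b_g\|)\{\mathrm{av}_j(\varepsilon^2+\|X\|^2+\|\lambda\|^2)\}^{1/2}.$$

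So (A.4) gives $|\hat\lambda-\lambda|=o_p(1)$, and then $|\hat\varepsilon-\varepsilon|=o_p(1)$, on any nonrandom rectangle within that regression's sample.

For a treated block, $\sum\|\hat\xi-\xi\|^2$ is the sum of $\mathrm{av}_J\|\hat z\hat\varepsilon-z\varepsilon\|^2$ over the two pairs $(z,J)$ in Lemma 3. For the controls it is one such average, with $z=\lambda$ and $B=\{t\}$. Each average is at most

$$(|\hat z-z||\hat\varepsilon|+|z||\hat\varepsilon-\varepsilon|)^2=o_p(1).$$

Since $\sum\|\xi\|^2\lesssim1$, Cauchy–Schwarz gives $\hat\Xi_g-\tilde\Xi_g=o_p(1)$.

In the remaining claims the summands $\xi$ are conditionally independent, with $\sum\mathbb E_*\|\xi\|^2\lesssim1$ and $\sum\mathbb E_*\|\xi\|^4\lesssim N^{-1}+T_*^{-1}$. Chebyshev's inequality gives $\tilde\Xi_g-\mathbb E_*U_gU_g'=o_p(1)$. By (A.5), $\mathbb E_*\|U_g\|^4\lesssim1$. Uniform integrability and Assumption A.3 then give $\mathbb E_*U_gU_g'\to_p\Xi_g$. ∎

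## Appendix B. Proof of Proposition 2

**Assumption B.1.** Assumptions A.1–A.4 hold with $p=0$, where $f_s(1)$ is included in $\mathcal D$ and replaces $f_s$ in treated block 1. Every condition on the control panel also holds for the panel $I\times\mathcal T_1$. Finally, $(f_t(0),f_t(1),\lambda_i(0),\lambda_i(1))\ne0$.

The last requirement follows from the nondegeneracy used in BW's proof.

**Proof.** Lemmas 1–4 apply to $\hat m_0$ as they stand. For $\hat m_1$, let $I\times\mathcal T_1$ play the role of the control panel, so that $(N,T)$ now stands for $(n_0,T_1)$. The principal-components loading of unit $i$ is its regression coefficient on the estimated factors. The only step in the lemmas that needs $i$ to lie outside the panel is the bound in Lemma 3 on

$$\mathrm{av}_i(\Delta\varepsilon)=\hat w'E'\varepsilon_i/T.$$

To bound this directly, separate column $i$ of $E$ and condition on $\varepsilon_i$ in the other columns. This gives $E'\varepsilon_i\lesssim T+\sqrt{NT}$ and $w'E'\varepsilon_i\lesssim T/N+\sqrt{T/N}$. By (A.7), $\hat w'E'\varepsilon_i/T\lesssim\delta^2$, as required.

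Return to the original meaning of $T$. For each $d$, define $U_{c,d}$, $\hat\Xi_{c,d}$ and $\ell_{c,d}$ as for group $c$, using the panel that estimates $f_t(d)$ and with $\lambda_i(d)$ in place of $\alpha$. Lemmas 2 and 3 give

$$\hat m_d-m_d=\ell_d'U_d+\ell_{c,d}'U_{c,d}+o_p(\|\ell_{c,d}\|)+O_p(n^{-1}+T^{-1}).$$

BW's variance estimator is

$$\hat V_{it}=\sum_d\big(\hat\ell_d'\hat\Xi_d\hat\ell_d+\hat\ell_{c,d}'\hat\Xi_{c,d}\hat\ell_{c,d}\big).$$

Stack the four scores in $U$ and their signed coefficients in $\ell$. Nondegeneracy gives $1/\|\ell\|\lesssim\sqrt n+\sqrt T$, so the rate conditions imply $n^{-1}+T^{-1}=o_p(\|\ell\|)$. Thus (A.8) holds again.

The summand of unit $i$ in $U_{c,1}$ is $O_p(n_0^{-1/2})$. After it is removed, $(U_0,U_1)$, $U_{c,0}$ and $U_{c,1}$ involve disjoint sets of units and are independent given $\mathcal D$. The limiting covariance of $U$ is therefore block diagonal, and the argument following (A.8) completes the proof. ∎

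## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Bai, J. (2009). Panel data models with interactive fixed effects. *Econometrica* 77, 1229–1279.

Bai, J., and S. Ng (2002). Determining the number of factors in approximate factor models. *Econometrica* 70, 191–221.

Bai, J., and S. Ng (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica* 74, 1133–1150.

Bai, J., and S. Ng (2020). Simpler proofs for approximate factor models of large dimensions. arXiv:2008.00254.

Bai, J., and S. Ng (2023). Approximate factor models with weaker loadings. arXiv:2109.03773.

Bai, J., and P. Wang (2026). Causal inference using factor models. arXiv:2606.29691.

Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey, and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

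Davis, C., and W. M. Kahan (1970). The rotation of eigenvectors by a perturbation. III. *SIAM Journal on Numerical Analysis* 7, 1–46.

Fan, J., and Y. Liao (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association* 117, 909–924.

Gobillon, L., and T. Magnac (2016). Regional policy evaluation: Interactive fixed effects and synthetic controls. *Review of Economics and Statistics* 98, 535–551.

Gong, Z., and M. S. Kim (2026). Bootstrap inference for interactive fixed effects models under heteroskedasticity and serial dependence. arXiv:2612.35935.

Moon, H. R., and M. Weidner (2015). Linear regression for panel with unknown number of factors as interactive fixed effects. *Econometrica* 83, 1543–1579.

Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74, 967–1012.

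White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. *Econometrica* 48, 817–838.

Xu, Y. (2017). Generalized synthetic control method: Causal inference with interactive fixed effects models. *Political Analysis* 25, 57–76.
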